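# ALMOST EVERYWHERE EXACTNESS OF TRUNCATED LINEAR PROGRAMS FOR POLYNOMIAL CONTROL-AFFINE PROBLEMS WITH STRONGLY CONVEX CONTROL COST

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider a finite-horizon, free-endpoint optimal control problem (OCP) with polynomial data, control-affine dynamics, a running cost that is strongly convex in the control, and a regular compact convex control set. No convexity in the state is assumed. Let $(P_r)$ be the semidefinite relaxation of the associated linear program that keeps time continuous and retains the state and control moments up to degree $2r$, and let $(P_r^*)$ be its dual. Let $\Omega$ be the set of initial states whose optimal trajectories avoid the boundary of the state set. We prove that for almost every $x_0\in\Omega$ there is a *finite* $r$ with $\max(P_r^*)=\min(P_r)=J^*(x_0)$. In a compact subset of $\Omega$, the states at which order $r$ fails have measure $O(r^{-\alpha})$ for some $\alpha>0$. At almost every $x_0\in\Omega$, moreover, all sufficiently fine Euler discretizations are solved exactly at one fixed order, and the usual moment hierarchy converges exponentially if each multiplier of the control constraints is either identically zero or everywhere positive.

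2020 *Mathematics Subject Classification*: 49M29, 49L20, 90C22, 90C23.

*Key words and phrases*: optimal control, linear programming, moment hierarchy, finite convergence.

## 1. Introduction

The linear programming (LP) approach replaces a nonconvex OCP by a linear program $(P)$ over occupation measures. Its dual $(P^*)$ ranges over smooth subsolutions of the dynamic programming equation. Hernández-Hernández, Hernández-Lerma and Taksar [9] proved that, for Lipschitz data, both programs have the value $J^*$ of the OCP; see also [22]. The price of convexity is that the unknown at each instant is a measure, even when the optimum is a single trajectory. We ask whether finitely many moments of this measure suffice.

We treat problems with fixed horizon, free endpoint and polynomial data. The dynamics is affine in the control, the running cost is strongly convex in it, and the control set is compact, convex and regular [see (H1)–(H3)]. Keeping the moments of degree at most $2r$ gives a finite-dimensional *linear* control problem $(P_r)$ with semidefinite constraints, and a dual $(P_r^*)$, with

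$$(1.1)\qquad \sup(P_r^*)\le\inf(P_r)\le J^*(x_0).$$

Let $\Omega$ be the open set of initial states whose optimal trajectories stay in the interior of the state set. We prove the following.

(i) For almost every $x_0\in\Omega$ there is a finite $r$ such that

$$(1.2)\qquad \max(P_r^*)=\min(P_r)=J^*(x_0),$$

and the first moments of any solution of $(P_r)$ are the optimal trajectory and control.

(ii) In a compact subset of $\Omega$, (1.2) fails only on a set of measure $O(r^{-\alpha})$, for some $\alpha>0$.

(iii) For almost every $x_0\in\Omega$, the moment hierarchy of [13], which also truncates in time, converges exponentially, provided each control multiplier vanishes identically or is positive throughout. This includes optimal controls that stay in the interior of the control set.

(iv) For almost every $x_0\in\Omega$, all sufficiently fine Euler discretizations are solved exactly by semidefinite programs whose size is linear in the number of steps.

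We do not assume smoothness of the value function, uniqueness of minimizers, or a second-order condition. In (i), (ii) and (iv) the optimal control may reach and leave its constraints in any manner. Examples show that "almost every", strong convexity, and the proviso in (iii) cannot be dropped. We do not treat terminal constraints or active state constraints, and we do not optimize $\alpha$.

*Related literature.* Lasserre, Henrion, Prieur and Trélat [13] proved asymptotic convergence of their hierarchy and reported good accuracy with few moments. The rates in [12, 20], obtained for a discounted problem, are doubly logarithmic, logarithmic or, under further assumptions, polynomial. When the value function is smooth, [5] gives an exact certificate by squares of smooth, generally nonpolynomial, functions. Tightness at low order for discretized problems was observed numerically in [11], and [17] characterizes tightness of a given sparse relaxation. We know of no earlier result like (i)–(iv) for a general class of nonlinear continuous-time OCPs.

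Statement (i) is the counterpart for optimal control of Nie's theorem [16] on generic finite convergence in polynomial optimization, which rests on work of Marshall [14]. That theorem cannot be applied instant by instant. The polynomial to be certified involves an unknown subsolution, and strict complementarity fails whenever the control reaches or leaves a constraint.

Several ingredients are borrowed. Local verification by a Riccati inequality is classical [15], and forward propagation of second-order lower bounds for the value function appears in [6]. For Tonelli Hamiltonians, optimal $C^1$ subsolutions are constructed in [4], and smooth critical ones, under a hyperbolicity assumption, in [3]. Our gluing step is in the same spirit and uses the mollified value function of [9]. The degree bounds come from [2].

*Organization of the paper.* Section 2 describes the OCP and its extremals. Section 3 defines the truncated programs and proves two algebraic lemmas. Section 4 derives (i) and (ii) from a key theorem on polynomial subsolutions, and Section 5 derives (iii) and (iv). The key theorem is proved in Section 6. Section 7 contains the examples.

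## 2. The optimal control problem

**Remark 2.1.** *Notation.* (a) Let $0<T<\infty$. The state and control sets

$$X:=\{x\in\mathbb R^n:h_i(x)\ge0\ \forall i\},\qquad U:=\{u\in\mathbb R^m:g_j(u)\ge0\ \forall j\}$$

are nonempty and defined by finitely many polynomials. Put $w:=(x,u)$, $W:=X\times U$ and $S:=[0,T]\times W$.

(b) $\mathcal Q_r(W)$ is the cone of polynomials $\sigma_0+\sum\sigma_i'h_i+\sum\sigma_j''g_j$, where the $\sigma$'s are sums of squares in $w$ and every summand has degree at most $2r$. The cone $\mathcal Q_r(X)$ uses only $x$ and the $h_i$. The cone $\mathcal Q_r(S)$ uses the variables $(t,w)$ and the additional generator $t(T-t)$.

(c) The letters $C$ and $c$ denote positive constants that may change from line to line.

*The optimal control problem.* A pair $(x(\cdot),\mathbf u(\cdot))$ is *admissible* for $x_0$ if $\mathbf u$ is measurable, the pair takes values in $W$, and

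$$(2.1)\qquad \dot x(t)=f(t,x(t),\mathbf u(t)),\quad 0\le t\le T,\qquad x(0)=x_0.$$

The value $J^*(x_0)$ is the infimum over admissible pairs of

$$(2.2)\qquad \int_0^T l(t,x(t),\mathbf u(t))\,dt+L(x(T)).$$

Our standing hypotheses are the following.

**(H1)** $f$, $l$ and $L$ are polynomials, $f$ is affine in $u$, and $D_u^2l$ is positive definite on $S$.

**(H2)** The $g_j$ are concave, and at each $u\in U$ the gradients $\nabla g_j(u)$ with $g_j(u)=0$ are linearly independent.

**(H3)** $R^2-|w|^2\in\mathcal Q_r(W)$ for some $R>0$ and some $r$.

For compact $X$ and $U$, (H3) is achieved by adding redundant ball constraints. We write $\|\cdot\|$ for the maximum norm on the cube $[-R,R]^{n+m}$, and rescale the $g_j$ so that $\|g_j\|\le1$.

We use the standard compactness property of such problems. A sequence of admissible pairs has a subsequence whose trajectories converge uniformly and whose controls converge weakly. The limit is admissible, and the cost is lower semicontinuous. In particular, optimal pairs exist whenever admissible ones do.

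**DEFINITION 2.2.** $\Omega$ is the set of $x_0$ that have an admissible pair and for which every optimal trajectory lies in $\operatorname{int}X$.

For instance, $x_0\in\Omega$ if all solutions of (2.1) with controls in $U$ stay in $\operatorname{int}X$. This is the case without state constraints considered in [9].

**LEMMA 2.3.** *The set $\Omega$ is open. For each compact $K\subset\Omega$ there are $C^\infty$ data $\hat f,\hat l,\hat L$ such that:*

(a) *they equal $f,l,L$ for $x\in X$ and do not depend on $x$ for large $|x|$;*

(b) *$\hat f$ is affine in $u$, and $D_u^2\hat l\succeq cI$ on $[0,T]\times\mathbb R^n\times U$;*

(c) *for $x_0\in K$, the problem with these data and no state constraint has the same optimal pairs as the OCP.*

**Proof.** Take a smooth cutoff $0\le\chi\le1$, equal to $1$ on $X$ and supported so close to $X$ that $D_u^2l\succ0$ over its support. Take a smooth $\pi\ge0$ with zero set $X$, constant for large $|x|$. Put

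$$\hat f:=\chi f,\qquad \hat L:=\chi L,\qquad \hat l:=\chi l+(1-\chi)|u|^2+\iota\pi .$$

Let $x_i\to x_0\in\Omega$ and $\iota_i\to\infty$, and choose optimal pairs for the corresponding modified problems. An optimal control for $x_0$ is admissible for $x_i$ when $i$ is large, so the upper limit of the modified values is at most $J^*(x_0)$. Every limit pair therefore stays in $X$ and is optimal for $x_0$. Hence its trajectory lies in $\operatorname{int}X$.

Thus, for large $\iota$ and initial states near $x_0$, all modified optimal trajectories lie in $\operatorname{int}X$. Since the two costs agree on admissible pairs, the two problems then have the same optimal pairs. This proves that $\Omega$ is open, and a finite cover of $K$ gives (c). ∎

*Extremals.* For the rest of this section we use the modified data and omit the hats. Let $H(t,x,p,u):=p\cdot f+l$. This function has a unique minimizer $\kappa(t,x,p)$ over $U$, with unique multipliers $\Lambda_j(t,x,p)$:

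$$(2.3)\qquad \nabla_uH=\sum_j\Lambda_j\nabla g_j(\kappa),\qquad \Lambda_j\ge0,\qquad \Lambda_jg_j(\kappa)=0.$$

Let $F(t,x,p):=(f,-\nabla_xH)$, evaluated at $u=\kappa$. These maps are defined on $O:=(-\varepsilon,T+\varepsilon)\times\mathbb R^{2n}$ for some $\varepsilon>0$.

**LEMMA 2.4.** *Each component of $\kappa$, $\Lambda$ and $F$ is a difference of convex functions on $O$. In particular, it is locally Lipschitz.*

**Proof.** By uniqueness and (H2), $\kappa$ and $\Lambda$ are continuous. Fix a point of $O$. At nearby points, the active set $\mathcal I$ is contained in the active set at the fixed point, and it contains the indices whose multipliers are positive there. For each such $\mathcal I$, consider the system

$$(2.4)\qquad \nabla_uH=\sum_j\lambda_j\nabla g_j(u),\qquad g_j(u)=0\ \ (j\in\mathcal I),\qquad \lambda_j=0\ \ (j\notin\mathcal I).$$

At the fixed point it is solved by $(\kappa,\Lambda)$. Its Jacobian in $(u,\lambda)$ is invertible there, by (H2) and because $D_u^2H-\sum\lambda_jD^2g_j\succ0$. By the implicit function theorem, $\kappa$, $\Lambda$ and $F$ are locally continuous selections of finitely many smooth maps.

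A continuous selection of finitely many differences of convex functions on an open convex set is again such a difference [21, Lemma 4.8]. A function on $O$ that is locally such a difference is globally one [8]. ∎

For $y\in\mathbb R^n$, let $\Xi(t,y)=(\gamma(t,y),p(t,y))$ solve

$$(2.5)\qquad \dot\Xi=F(t,\Xi),\qquad \Xi(T,y)=(y,\nabla L(y)),$$

and put $\nu:=\kappa(t,\Xi)$ and $\lambda:=\Lambda(t,\Xi)$. Since $f$ is bounded and $\nabla_xH$ grows linearly in $p$, the solution exists on $[0,T]$, and $p$ and $\lambda$ are bounded. The maps $\Xi,\nu,\lambda$ are Lipschitz in $(t,y)$, and Gronwall's inequality gives

$$(2.6)\qquad c|y-y'|\le|\Xi(t,y)-\Xi(t,y')|\le C|y-y'|.$$

By the maximum principle, an optimal pair on $[t,T]$ with endpoint $y$ equals $(\gamma,\nu)(\cdot,y)$. For a fixed optimal pair we omit $y$ and write

$$(2.7)\qquad \bar w(t):=(\gamma(t),\nu(t)),\qquad \zeta=(z,v):=w-\bar w(t),\qquad a(t):=\int_t^Tl(s,\bar w(s))\,ds+L(\gamma(T)).$$

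## 3. The truncated linear programs

In Sections 3–5 the data are the original polynomials. Let $r_0\ge2$ bound their degrees, and let $r\ge r_0$. Denote by $\mathcal T_r$ the space of functions $\varphi(t,x)$ that are polynomials of degree at most $r$ in $x$ with coefficients in $C^1[0,T]$. As in [9], put

$$A\varphi:=\partial_t\varphi+f\cdot\nabla_x\varphi,\qquad \varphi_T:=\varphi(T,\cdot).$$

*Linear programs.* The primal variable $\xi$ has two parts. The first is a bounded measurable family $(\xi_t)_{0\le t\le T}$ of linear functionals on the polynomials in $w$ of degree at most $2r$. The second is a linear functional $\bar\xi$ on the polynomials in $x$ of degree at most $2r$.

$(P_r)$ minimize $\operatorname{cost}(\xi):=\int_0^T\xi_t(l)\,dt+\bar\xi(L)$, subject to $\xi_t\ge0$ on $\mathcal Q_r(W)$, $\bar\xi\ge0$ on $\mathcal Q_r(X)$, and

$$(3.1)\qquad \bar\xi(\varphi_T)-\int_0^T\xi_t(A\varphi)\,dt=\varphi(0,x_0)\qquad\forall\varphi\in\mathcal T_r.$$

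$(P_r^*)$ maximize $\varphi(0,x_0)$, subject to $\varphi\in\mathcal T_r$ and

$$(3.2)\qquad (A\varphi+l)(t,\cdot)\in\mathcal Q_r(W)\quad\forall t,\qquad L-\varphi_T\in\mathcal Q_r(X).$$

Condition (3.1) is the weak form of finitely many linear differential equations for the moments, and it forces $\xi_t(1)=1$ almost everywhere. The positivity constraints are linear matrix inequalities. Programs of this general type are studied in [1].

*Consistency.* Evaluation along an admissible pair is feasible for $(P_r)$, with cost (2.2). For feasible $\xi$ and any $\varphi\in\mathcal T_r$,

$$(3.3)\qquad \operatorname{cost}(\xi)-\varphi(0,x_0)=\int_0^T\xi_t(A\varphi+l)\,dt+\bar\xi(L-\varphi_T).$$

This proves (1.1).

*Certificates of positivity.* Under (H3), Theorem 1.7 of [2] gives a constant $C$ such that, for all $b\ge1$ and all polynomials $q$,

$$(3.4)\qquad \deg q\le b,\ \ \|q\|\le b,\ \ q\ge1/b\text{ on }W\quad\Longrightarrow\quad q\in\mathcal Q_r(W)\text{ for some }r\le Cb^C.$$

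Fixing $u\in U$ gives the same statement for $X$. It also holds for $S$, on a suitable cube, because $T^2-t^2=2t(T-t)+(T-t)^2$. Matrix versions are known [10, 19]; we derive the form that we need.

**LEMMA 3.1.** *Let $M$ be a symmetric polynomial matrix of size $\ell\le n+m$ with $\deg M\le b$, $\|M\|\le b$ and $M\succeq b^{-1}I$ on $W$. Then, for some $r\le Cb^C$,*

$$M=\sum_i\sigma_i\mathbf v_i\mathbf v_i^\top,$$

*where $\sigma_i\in\mathcal Q_r(W)$ and the $\mathbf v_i$ are polynomial vectors of degree at most $r$. The same holds for $X$ and for $S$.*

**Proof.** Put $\eta:=1/(2\ell b)$ and $M':=M-\ell\eta I$. Approximating $\sqrt{|s|}$ by Bernstein polynomials gives a polynomial $\phi$ of degree at most $Cb^C$ with $|\phi(s)^2-|s||\le\eta/2$ on $[-2b,2b]$.

The entries of $E:=M'-\phi(M')^2$ are bounded by $\eta/2$ on $W$ and by $5b$ on the cube. Hence (3.4) applies to $\eta\pm E_{ij}$. Now $M=\phi(M')^2+E+\ell\eta I$ and, with $e_i$ the standard basis,

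$$(3.5)\qquad E+\ell\eta I=\frac14\sum_{i,j}\sum_\pm(\eta\pm E_{ij})(e_i\pm e_j)(e_i\pm e_j)^\top.\qquad∎$$

**DEFINITION 3.2.** A polynomial $q$ is *$b$-coercive on $W$ at* $\bar w\in W$ if $\deg q\le b$, $\|q\|\le b$, and

$$q(\bar w)=0,\qquad\nabla q(\bar w)=0,\qquad D^2q(\bar w)\succeq b^{-1}I,\qquad q\ge b^{-1}|w-\bar w|^2\ \text{ on }W.$$

The definition for $X$ is analogous.

For any polynomial $q$, point $\bar w$ and number $\Gamma\ge0$, put $\zeta:=w-\bar w$ and

$$M_\Gamma[q,\bar w]:=\int_0^1(1-s)D^2q(\bar w+s\zeta)\,ds+\Gamma\,(|\zeta|^2I-\zeta\zeta^\top).$$

For $q$ of bounded degree, this polynomial matrix depends continuously on $(q,\bar w)$. Taylor's formula gives

$$(3.6)\qquad q=q(\bar w)+\nabla q(\bar w)\cdot\zeta+\zeta^\top M_\Gamma[q,\bar w]\,\zeta.$$

**LEMMA 3.3.** *There is $\Gamma=\Gamma(b)\le Cb^C$ such that $M_\Gamma[q,\bar w]\succeq(4b)^{-1}I$ on $W$ whenever $q$ is $b$-coercive on $W$ at $\bar w$. Consequently, $q-(8b)^{-1}|\zeta|^2\in\mathcal Q_r(W)$ for some $r\le Cb^C$. The same holds for $X$.*

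**Proof.** This is a quantitative form of Finsler's lemma. By Markov's inequality, $M_0$ and its derivative are bounded on the cube by some $B\le Cb^C$. Since $M_0(\bar w)\succeq(2b)^{-1}I$, we have $M_\Gamma\succeq M_0\succeq(4b)^{-1}I$ when $|\zeta|\le\rho:=1/(4bB)$.

Let $w\in W$ with $|\zeta|\ge\rho$. On a vector $s\zeta/|\zeta|+e$ with $e\perp\zeta$, the form $M_\Gamma(w)$ is at least

$$b^{-1}s^2-2B|s||e|+(\Gamma\rho^2-B)|e|^2\ \ge\ (2b)^{-1}s^2+(\Gamma\rho^2-B-2bB^2)|e|^2.$$

Take $\Gamma:=(1+B+2bB^2)/\rho^2$. The last assertion follows from (3.6) and Lemma 3.1 applied to $M_\Gamma-(8b)^{-1}I$. ∎

## 4. Equivalence of $(P_r)$ and the OCP

Our main result is the following.

**THEOREM 4.1.** *Assume (H1)–(H3), and let $K\subset\Omega$ be compact. There are $C,\alpha>0$ such that, for each $r\ge r_0$ and all $x_0\in K$ outside a set of Lebesgue measure at most $Cr^{-\alpha}$:*

(a) *$(P_r)$ and $(P_r^*)$ are solvable, and $\max(P_r^*)=\min(P_r)=J^*(x_0)$;*

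(b) *the optimal pair $\bar w$ is unique, and every $\xi$ feasible for $(P_r)$ satisfies*

$$\int_0^T|\xi_t(w)-\bar w(t)|^2\,dt\le r\,[\operatorname{cost}(\xi)-J^*(x_0)].$$

Exhausting $\Omega$ by compact sets gives:

**COROLLARY.** *Under (H1)–(H3), for almost every $x_0\in\Omega$ the equalities (1.2) hold for all large $r$. In particular, at such $x_0$ the supremum of the smooth subsolutions on $[0,T]\times X$ is attained by one that is polynomial in the state.*

The proof rests on the next theorem, which is established in Section 6. We use the notation (2.7).

**THEOREM 4.2.** *Assume (H1)–(H3), and let $K\subset\Omega$ be compact. There is $C$ such that for each $k\ge C$ the following holds, with $b:=Ck^C$, for all $x_0\in K$ outside a set of measure at most $C/k$. The optimal pair is unique, and there are*

$$(4.1)\qquad \varphi(t,x)=a(t)+p(t)\cdot z+\Pi(t,z),\qquad G_j:=g_j\,\omega(g_j)^2,$$

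*with the following properties.*

(a) *$\Pi$ is a polynomial in $z$ with $C^1$ coefficients and no terms of degree less than two, and $\omega$ is a univariate polynomial with $\omega(0)=1$. The degrees of $\Pi$ and the $G_j$ are at most $b$.*

(b) *For every $t\in[0,T]$, the polynomial*

$$(4.2)\qquad q(t,\cdot):=(A\varphi+l)(t,\cdot)-\sum_j\lambda_j(t)G_j$$

*is $b$-coercive on $W$ at $\bar w(t)$.*

(c) *$L-\varphi_T$ is $b$-coercive on $X$ at $\gamma(T)$.*

**Proof of Theorem 4.1.** By Lemma 3.3 and since $\lambda_j\ge0$, for all $r\ge C'k^{C'}$ we have $r\ge8b$, $\varphi\in\mathcal T_r$, and

$$(A\varphi+l)(t,\cdot)-r^{-1}|\zeta|^2\in\mathcal Q_r(W)\quad\forall t,\qquad L-\varphi_T\in\mathcal Q_r(X).$$

Thus $\varphi$ is feasible for $(P_r^*)$, and $\varphi(0,x_0)=a(0)=J^*(x_0)$. Together with (1.1), this proves (a). Part (b) follows from (3.3), since positivity on squares and $\xi_t(1)=1$ give $|\xi_t(\zeta)|^2\le\xi_t(|\zeta|^2)$.

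For large $r$, take $k:=(r/C')^{1/C'}$. The remaining values of $r$ are covered by enlarging $C$. ∎

## 5. Approximation in time

We now pass to finite semidefinite programs. Almost every $x_0\in\Omega$ satisfies the conclusion of Theorem 4.2 for some $K$ and $k$. In the two proofs below we fix such an $x_0$, and constants may depend on it. We put $\delta:=1/(16b)$ and write $M[\cdot,\cdot]$ for $M_{\Gamma(b)}[\cdot,\cdot]$. By Lemma 3.3,

$$(5.1)\qquad M[q(t,\cdot),\bar w(t)]\succeq4\delta I\ \text{ on }W,\qquad M[L-\varphi_T,\gamma(T)]\succeq4\delta I\ \text{ on }X.$$

*The moment hierarchy.* Let $J_d(x_0)$ be the supremum of $\varphi(0,x_0)$ over polynomials $\varphi(t,x)$ of degree at most $d$ with

$$A\varphi+l\in\mathcal Q_d(S),\qquad L-\varphi_T\in\mathcal Q_d(X).$$

This is the dual side of the hierarchy of [13], in the usual form where the sums of squares may involve all the variables. The value of the corresponding moment program lies between $J_d(x_0)$ and $J^*(x_0)$.

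**THEOREM 5.1.** *Assume (H1)–(H3). For almost every $x_0\in\Omega$ the following holds. If each $\lambda_j$ is either identically zero or positive on $[0,T]$, in particular if $\nu(t)\in\operatorname{int}U$ for all $t$, then there are $C,c>0$ such that*

$$0\le J^*(x_0)-J_d(x_0)\le Ce^{-cd}\qquad\text{for all large }d.$$

*This bound is achieved by certificates whose degree in $(x,u)$ is bounded independently of $d$.*

**Proof.** Along the optimal pair, (2.4) holds with a fixed set $\mathcal I$. By the analytic implicit function theorem, $(\gamma,p)$ locally solves an analytic differential equation. Hence $\gamma$, $p$, $\nu$ and $\sqrt{\lambda_j}$ are analytic on $[0,T]$.

Approximate these functions in $C^1$ by polynomials of degree at most $d$, with error $\varepsilon_d=O(e^{-cd})$. This gives $\tilde\gamma,\tilde p,\tilde\nu$ and squares $\tilde\lambda_j$, where we take $\tilde\lambda_j=0$ if $\lambda_j=0$. Approximate the coefficients of $\Pi$ in $C^1$ as well, without a rate, to obtain $\tilde\Pi$. Put $\tilde w:=(\tilde\gamma,\tilde\nu)$, $\tilde\zeta:=w-\tilde w$, $\tilde z:=x-\tilde\gamma$, and

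$$\tilde\varphi:=\tilde a(t)+\tilde p\cdot\tilde z+\tilde\Pi(t,\tilde z),\qquad \tilde q:=A\tilde\varphi+l-\sum_j\tilde\lambda_jG_j.$$

The polynomial $\tilde a$ will be chosen below. By (3.6),

$$\tilde q=q_0(t)+q_1(t)\cdot\tilde\zeta+\tilde\zeta^\top M^d\tilde\zeta,\qquad M^d:=M[\tilde q(t,\cdot),\tilde w(t)].$$

Neither $q_1$ nor $M^d$ depends on $\tilde a$. The two blocks of $q_1$ are

$$\dot{\tilde p}+\nabla_xH+D_z^2\tilde\Pi(t,0)\,(f-\dot{\tilde\gamma})\qquad\text{and}\qquad\nabla_uH-\sum_j\tilde\lambda_j\nabla G_j,$$

evaluated at $(t,\tilde\gamma,\tilde p,\tilde\nu)$. Since $\nabla G_j=\nabla g_j$ where $g_j=0$, (2.3) and (2.5) give $q_1=O(\varepsilon_d)$. Choose the derivative of $\tilde a$ so that $q_0=|q_1|^2/(4\delta)$. Then $q_0+q_1\cdot\tilde\zeta+\delta|\tilde\zeta|^2$ is a sum of squares.

It remains to represent $M^d-\delta I$. The matrix $M^d$ has bounded degree in $w$ and degree $O(d)$ in $t$. Its coefficients converge uniformly in $t$ to those of $M[q(t,\cdot),\bar w(t)]$. Given $\eta>0$, fix $d_0$ such that $M^{d_0}\succeq3\delta I$ on $S$ and, for $d\ge d_0$, all coefficients of $E:=M^d-M^{d_0}$ are bounded by $\eta$ on $[0,T]$. Lemma 3.1 gives a fixed representation of $M^{d_0}-2\delta I$ on $S$.

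For a coefficient $\phi(t)$ of $E$ and the corresponding monomial $\pi(w)$,

$$(1+C)\eta\pm2\phi\pi=\eta(\phi/\eta\pm\pi)^2+\eta(1-\phi^2/\eta^2)+\eta(C-\pi^2).$$

By the Markov–Lukács theorem, $1-\phi^2/\eta^2=\sigma_0(t)+t(T-t)\sigma_1(t)$ with sums of squares of degree $O(d)$. By (3.4), $C-\pi^2$ has a fixed representation for large $C$. Thus $C'\eta\pm E_{ij}\in\mathcal Q_{O(d)}(S)$, with $C'$ independent of $\eta$ and $d$. For small $\eta$, identity (3.5) now represents $E+\delta I$. We conclude that $A\tilde\varphi+l\in\mathcal Q_{O(d)}(S)$, with bounded degree in $w$.

Similarly, $L-\tilde\varphi_T=q_0'+q_1'\cdot\tilde z+\tilde z^\top M'\tilde z$, where $q_1'=O(\varepsilon_d)$ and $M'\succeq3\delta I$ on $X$ for large $d$. Choose $\tilde a(T)$ so that $q_0'=|q_1'|^2/(4\delta)$. Lemma 3.1 then gives $L-\tilde\varphi_T\in\mathcal Q_r(X)$ for a fixed $r$.

Finally, $\tilde\lambda_jG_j(\nu)=0$ for every $j$. Integration along the optimal pair therefore yields

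$$J^*(x_0)-\tilde\varphi(0,x_0)=\int_0^T\tilde q(t,\bar w(t))\,dt+(L-\tilde\varphi_T)(\gamma(T))=O(\varepsilon_d^2).\qquad∎$$

*Euler discretization.* Let $\tau:=T/\mathsf n$ and $t_i:=i\tau$. Let $J^\tau(x_0)$ be the minimum of

$$\tau\sum_{i<\mathsf n}l(t_i,x_i,u_i)+L(x_{\mathsf n})$$

subject to $x_{i+1}=x_i+\tau f(t_i,x_i,u_i)$, $x_i\in X$ and $u_i\in U$. Let $J^\tau_r(x_0)$ be the supremum of $\varphi_0(x_0)$ over polynomials $\varphi_0,\dots,\varphi_{\mathsf n}$ of degree at most $2r/r_0$ with

$$(5.2)\qquad\varphi_{i+1}(x+\tau f(t_i,w))-\varphi_i(x)+\tau l(t_i,w)\in\mathcal Q_r(W),\qquad L-\varphi_{\mathsf n}\in\mathcal Q_r(X).$$

Telescoping gives $J_r^\tau\le J^\tau$. For fixed $r$, this semidefinite program has $O(\mathsf n)$ blocks of fixed size.

**THEOREM 5.2.** *Assume (H1)–(H3). For almost every $x_0\in\Omega$ there are $r$ and $\tau_0>0$ such that $J_r^\tau(x_0)=J^\tau(x_0)$ for all steps $\tau\le\tau_0$.*

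**Proof.** Sampling $\nu$ gives an admissible discrete pair for small $\tau$, and it shows that $\limsup J^\tau\le J^*$. Let $(x_i,u_i)$ be a discrete minimizer. Any limit of its interpolants, uniform for the states and weak for the controls, is admissible and has cost at most $J^*(x_0)$. By uniqueness, $\max_i|x_i-\gamma(t_i)|\to0$.

The state constraints are therefore inactive for small $\tau$, and the first-order conditions read

$$p_{\mathsf n}=\nabla L(x_{\mathsf n}),\qquad p_i=p_{i+1}+\tau\nabla_xH(t_i,x_i,p_{i+1},u_i),\qquad u_i=\kappa(t_i,x_i,p_{i+1}).$$

Put $\lambda^i:=\Lambda(t_i,x_i,p_{i+1})$, and let $a_i$ be the discrete cost from step $i$ on. By Lemma 2.4 and the discrete Gronwall inequality, $(a_i,p_i,u_i,\lambda^i)$ converges uniformly to $(a,p,\nu,\lambda)$. The difference quotients of $(a_i,x_i,p_i)$ then converge uniformly to $(\dot a,\dot\gamma,\dot p)$. Define

$$\varphi_i(x):=a_i+p_i\cdot(x-x_i)+\Pi(t_i,x-x_i),$$

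$$q^i:=\tau^{-1}[\varphi_{i+1}(x+\tau f(t_i,w))-\varphi_i(x)]+l(t_i,w)-\sum_j\lambda^i_jG_j.$$

By the first-order conditions, $q^i$ and its gradient vanish at $(x_i,u_i)$. The degree of $q^i$ is bounded. Since $\Pi$ has $C^1$ coefficients, the coefficients of $q^i-q(t_i,\cdot)$ tend to zero uniformly in $i$.

By (5.1), $M[q^i,(x_i,u_i)]\succeq\delta I$ on $W$ for small $\tau$. Lemma 3.1 and (3.6) give $q^i\in\mathcal Q_r(W)$, with $r$ independent of $i$ and $\tau$. The same argument applies to $L-\varphi_{\mathsf n}$. After enlarging $r$, (5.2) holds, and $\varphi_0(x_0)=a_0=J^\tau(x_0)$. ∎

## 6. Construction of the polynomial subsolution

We prove Theorem 4.2 through a sequence of lemmas. We first show that a quantitative second-order condition holds at most initial states. This yields a subsolution near the optimal trajectory, which we then extend and make polynomial.

We use the modified data of Lemma 2.3. Let $J(t,x;\mathbf u)$ be the cost from $(t,x)$, and let $V(t,x)$ be its infimum over $\mathbf u$. The following facts are standard; see [7].

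- $J(t,\cdot\,;\mathbf u)$ and its first two derivatives are bounded uniformly in $t$ and $\mathbf u$.
- The gradient of $J(t,\cdot\,;\nu(\cdot,y))$ at $\gamma(t,y)$ is $p(t,y)$.
- $V$ is Lipschitz, and $AV+l\ge0$ almost everywhere, for all $u\in U$.

Constants in this section depend only on the data and $K$, and $k$ is large. A quantity is *tame* if it is at most $Ck^C$. The letters $\delta$ and $\rho$ denote positive numbers with tame reciprocals, which may decrease from line to line.

The first lemma replaces strict complementarity by an estimate on average. For $N\ge1$ put

$$\beta_N(t,y):=\sum_j\frac{|\nabla_y\lambda_j(t,y)|^2}{1+N\lambda_j(t,y)}.$$

**LEMMA 6.1.** *For a fixed cube $K'\subset\mathbb R^n$, we have $\int_{K'}\int_0^T\beta_N\,dt\,dy\le CN^{-1/2}$.*

**Proof.** Restrict $y$ to a line parallel to a coordinate axis, and let $\mathcal J$ be its segment in $K'$. Let $\Delta_s$ be the centered second difference along this line, with step $0<s<1$. The following composition estimate is of the kind used in [18].

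Let $G$ be one of the convex functions of Lemma 2.4, at a fixed time. Convexity and the Lipschitz property give $\Delta_s(G\circ\Xi)\ge-C|\Delta_s\Xi|$. Since $G\circ\Xi$ is Lipschitz, telescoping gives $|\int_{\mathcal J}\Delta_s(G\circ\Xi)|\le Cs^2$. Hence

$$(6.1)\qquad\int_{\mathcal J}|\Delta_s(G\circ\Xi)|\le C\int_{\mathcal J}|\Delta_s\Xi|+Cs^2.$$

Apply (6.1) to the convex parts of $F$. Since $|\Delta_s\Xi(T,\cdot)|\le Cs^2$, equation (2.5) and Gronwall's inequality give $\int_{\mathcal J}|\Delta_s\Xi(t,\cdot)|\le Cs^2$ for all $t$. A second application of (6.1) gives the same bound for $\lambda_j(t,\cdot)$.

Thus the derivative $\lambda_j'$ along the line is bounded and has variation at most $C$ in the interior of $\mathcal J$. With $\phi:=N^{-1}\log(1+N\lambda_j)$, integration by parts yields

$$\int_{\mathcal J}\frac{(\lambda_j')^2}{1+N\lambda_j}=\int_{\mathcal J}\phi'\lambda_j'\le C\max\phi\le CN^{-1/2}.$$

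Integrate over the lines and over $t$, and sum over $j$ and the coordinate directions. ∎

From now on, $N:=k^8$.

**DEFINITION 6.2.** A point $x_0\in K$ is *$k$-regular* if it has an optimal pair, with endpoint $y$, such that:

(a) $J(0,x;\nu(\cdot,y))-V(0,x)\le k|x-x_0|^2$ for all $x\in\mathbb R^n$;

(b) for almost every $t$, the maps $\Xi(t,\cdot)$, $\nu(t,\cdot)$ and $\lambda(t,\cdot)$ are differentiable at $y$, and $\int_0^T\beta_N(t,y)\,dt\le k^{-3}$.

**LEMMA 6.3.** *The points of $K$ that are not $k$-regular lie in a set of measure at most $C/k$.*

**Proof.** All endpoints lie in a fixed cube. By the theorems of Rademacher and Fubini, Lemma 6.1 and Chebyshev's inequality, the points $y$ of this cube that violate (b) have measure at most $C/k$. So does their image under the Lipschitz map $\gamma(0,\cdot)$.

For (a), choose $C_1$ such that all the functions $C_1|x|^2-J(0,x;\mathbf u)$ are convex. Their supremum $\Phi:=C_1|x|^2-V(0,x)$ is convex, so its Laplacian $\Delta\Phi$ is a nonnegative Radon measure. Fix a small $c_1>0$. By the weak-type maximal inequality, all $x_0\in K$ outside a set of measure $C/k$ satisfy

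$$\Delta\Phi(B_s(x_0))\le c_1ks^n,\qquad 0<s\le2.$$

Let $\mathbf u$ be optimal for such an $x_0$. Subtract from $\Phi$ the affine function tangent to $C_1|x|^2-J(0,x;\mathbf u)$ at $x_0$. The result $\tilde\Phi$ is convex, vanishes at $x_0$, and satisfies

$$0\le J(0,\cdot\,;\mathbf u)-V(0,\cdot)\le\tilde\Phi.$$

For $s\le2$, its mean over the sphere of radius $s$ about $x_0$ is

$$c_n\int_0^s\sigma^{1-n}\Delta\Phi(B_\sigma(x_0))\,d\sigma\le Cc_1ks^2.$$

Since $\tilde\Phi$ is nonnegative and subharmonic, its supremum on $B_s(x_0)$ is at most $2^n$ times its mean on $B_{2s}(x_0)$. For small $c_1$, this proves (a) when $|x-x_0|\le1$. For $|x-x_0|>1$, (a) follows from the boundedness of $J$ and $V$. ∎

Fix a $k$-regular point $x_0$, with the corresponding $y$ and the notation (2.7).

**LEMMA 6.4.** *If an optimal trajectory starting from $(t,x)$ ends at $y'$, then*

$$(6.2)\qquad|y'-y|\le Ck\,|x-\gamma(t)|.$$

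*In particular, the optimal pair for $x_0$ is unique.*

**Proof.** Given $x'$, follow the control $\nu$ backward from $(t,x')$ to a point $(0,x'')$. Dynamic programming and Definition 6.2(a) give

$$J(t,x';\nu)-V(t,x')\le J(0,x'';\nu)-V(0,x'')\le C_2k|x'-\gamma(t)|^2.$$

Let $\nu':=\nu(\cdot,y')$. The function

$$\Psi(x'):=J(t,x';\nu')-J(t,x';\nu)+C_2k|x'-\gamma(t)|^2$$

is therefore nonnegative on $\mathbb R^n$. Its Hessian is bounded by $Ck$, so $|\nabla\Psi|^2\le Ck\Psi$. Optimality of $\nu'$ gives $\Psi(x)\le C_2k|x-\gamma(t)|^2$.

Hence $|\nabla\Psi(x)|\le Ck|x-\gamma(t)|$, which implies $|p(t,y')-p(t)|\le Ck|x-\gamma(t)|$. Now (6.2) follows from (2.6). ∎

Put $\mathcal L:=H(t,x,p(t),u)-\sum_j\lambda_j(t)g_j(u)$. In the next lemma, derivatives of $\mathcal L$, $f$ and $g_j$ are evaluated along the optimal pair.

**LEMMA 6.5.** *There is a symmetric matrix function $Q\in C^1[0,T]$, with tame $C^1$ norm, such that $Q(T)\preceq D^2L(y)-\delta I$ and, for all $t$ and all $\zeta=(z,v)\in\mathbb R^{n+m}$,*

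$$(6.3)\qquad\mathcal F_t(\zeta):=z^\top\dot Qz+2z^\top Q(f_xz+f_uv)+\zeta^\top D_w^2\mathcal L\,\zeta+4N\sum_j\lambda_j(\nabla g_j\cdot v)^2\ge\delta|\zeta|^2.$$

**Proof.** Apply dominated convergence to the integral form of (2.5), using Definition 6.2(b). It follows that $Z:=D_y\gamma$ and $Y:=D_yp$ exist at $y$ for every $t$ and are Lipschitz in $t$. With $\Upsilon:=D_y\nu$ and $\mu_j:=\nabla_y\lambda_j$, for almost every $t$ we have

$$(6.4)\qquad\dot Z=f_xZ+f_u\Upsilon,\qquad\dot Y=-f_x^\top Y-\mathcal L_{xx}Z-\mathcal L_{xu}\Upsilon,$$

$$(6.5)\qquad f_u^\top Y+\mathcal L_{ux}Z+\mathcal L_{uu}\Upsilon=\sum_j\nabla g_j\,\mu_j^\top.$$

If $\lambda_j(t)>0$, then $g_j(\nu(t,\cdot))=0$ near $y$. If $\lambda_j(t)=0$, then $\lambda_j(t,\cdot)$ has a minimum at $y$. Therefore

$$(6.6)\qquad\Upsilon^\top\nabla g_j=0\ \text{ if }\lambda_j>0,\qquad\mu_j=0\ \text{ if }\lambda_j=0.$$

*Step 1: $|Z(t)^{-1}|\le Ck$.* Given $z\in\mathbb R^n$, let $y_s$ be the endpoint of an optimal trajectory from $(0,x_0+sz)$. By (6.2), $(y_s-y)/s$ has a limit point $\eta$ as $s\to0$, and $Z(0)\eta=z$. Thus $Z(0)$ is invertible, and every $\eta$ arises in this way. The same trajectories are optimal from time $t$ on. A second use of (6.2) gives $|\eta|\le Ck|Z(t)\eta|$.

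*Step 2: a Lipschitz solution.* Let $\Sigma:=Z^\top Y$. From (6.4)–(6.6),

$$\dot\Sigma=-\begin{pmatrix}Z\\ \Upsilon\end{pmatrix}^{\!\top}D_w^2\mathcal L\begin{pmatrix}Z\\ \Upsilon\end{pmatrix},\qquad\Sigma(T)=D^2L(y).$$

In particular, $\Sigma$ is symmetric. For a Lipschitz scalar function $\theta$, put

$$Q:=Z^{-\top}(\Sigma-\theta I)Z^{-1}.$$

Write $z=Z\eta$ and $v=\Upsilon\eta+e$. The first two terms of $\mathcal F_t$ then add up to

$$\eta^\top(\dot\Sigma-\dot\theta I)\eta+2(Y\eta-\theta Z^{-\top}\eta)\cdot f_ue.$$

Using (6.5) and (6.6), we obtain

$$\mathcal F_t=-\dot\theta|\eta|^2-2\theta\,\eta^\top Z^{-1}f_ue+e^\top\mathcal L_{uu}e+\sum_j\big[2(\mu_j\cdot\eta)(\nabla g_j\cdot e)+4N\lambda_j(\nabla g_j\cdot e)^2\big].$$

Since $\mathcal L_{uu}\succeq cI$, the terms quadratic in $e$ are at least $c|e|^2+c\sum_j(1+N\lambda_j)(\nabla g_j\cdot e)^2$. Young's inequality and Step 1 give

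$$\mathcal F_t\ge c|e|^2+(-\dot\theta-C_3k^2\theta^2-C_3\beta_N)|\eta|^2.$$

Choose

$$\theta(t):=k^{-3}(1+2(T-t))+C_3\int_t^T\beta_N(s,y)\,ds.$$

Then $\theta\le Ck^{-3}$, so $C_3k^2\theta^2\le k^{-3}$ for large $k$. As $Z$ and $\Upsilon$ are bounded,

$$\mathcal F_t\ge c|e|^2+k^{-3}|\eta|^2\ge ck^{-3}|\zeta|^2\qquad\text{for almost every }t.$$

Moreover, $Q(T)=D^2L(y)-k^{-3}I$, and $Q$ and $\dot Q$ have tame bounds.

*Step 3: smoothing.* Replace $Q(t)$ by $\tau^{-1}\int_0^\tau Q((1-\tau/T)t+s)\,ds$. This function is $C^1$. Its derivative is $1-\tau/T$ times an average of $\dot Q$ over times within $\tau$ of $t$. All coefficients of $\mathcal F_t$ other than $\dot Q$ are Lipschitz in $t$ with tame constants. Hence both required inequalities hold, now for all $t$, if $1/\tau$ is a large enough tame number. ∎

Define

$$\varphi^0:=a(t)+p(t)\cdot z+\tfrac12z^\top Q(t)z.$$

A direct computation gives

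$$(6.7)\qquad A\varphi^0+l=H(t,x,p,u)-H(t,\gamma,p,\nu)+\dot p\cdot z+\tfrac12z^\top\dot Qz+z^\top Q(f-\dot\gamma).$$

For integers $i\ge0$ put

$$G_j^{(i)}:=g_j(1-Ng_j)^2(1-g_j^2)^{2i}=g_j-2Ng_j^2+O(g_j^3).$$

By (2.3), (2.5) and (6.7),

$$(6.8)\qquad A\varphi^0+l-\sum_j\lambda_jG_j^{(i)}=\tfrac12\mathcal F_t(\zeta)+O(|\zeta|^3)\qquad\text{as }\zeta\to0.$$

**LEMMA 6.6.** *For all $t\in[0,T]$, $|z|\le\rho$ and $u\in U$,*

$$(6.9)\qquad A\varphi^0+l\ge\delta|\zeta|^2,\qquad V-\varphi^0\ge\delta|z|^2.$$

**Proof.** For $i=0$, the remainder in (6.8) has a tame constant. Since $\lambda_jG_j^{(0)}\ge0$ on $U$, the first inequality holds when $|\zeta|\le\rho_0$, for some $\rho_0$ with tame reciprocal.

At $z=0$, the right side of (6.7) is at least $c|v|^2$, by strong convexity. Its $x$-gradient is tame for $|z|\le1$. Hence the first inequality also holds when $|v|\ge\rho_0/2$ and $|z|\le\rho$.

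By Lemma 6.5 and Taylor's formula, $L-\varphi^0_T\ge\delta|z|^2$ for $|z|\le\rho$. Now let $|x-\gamma(t)|\le\rho/(Ck)$. By (6.2) and (2.6), an optimal trajectory from $(t,x)$, with endpoint $y'$, stays within $\rho$ of $\gamma$. Integrating $A\varphi^0+l\ge0$ along it, and using (2.6) again, we get

$$V(t,x)-\varphi^0(t,x)\ge(L-\varphi^0_T)(y')\ge\delta|y'-y|^2\ge c\delta|x-\gamma(t)|^2.$$

It remains to decrease $\rho$ and $\delta$. ∎

**LEMMA 6.7.** *There is a function $\varphi=\varphi^0+|z|^4\Theta$, where $\Theta$ is a polynomial in $x$ of tame degree with $C^1$ coefficients, such that $\varphi$ has tame $C^1$ norm on $[0,T]\times[-R,R]^n$ and*

$$(6.10)\qquad A\varphi+l\ge\delta|\zeta|^2\ \text{ on }S,\qquad L-\varphi_T\ge\delta|z|^2\ \text{ on }X.$$

**Proof.** Take $\delta$ and $\rho$ from (6.9), and put $\varepsilon:=\delta\rho^2/20$.

*Step 1: a strict global subsolution.* Following [9, Section 6], we mollify the value function. Let $\varrho_\tau$ be a rescaled smooth probability density supported in $(0,\tau)\times B_\tau(0)$, and put

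$$V_\tau(t,x):=\iint\varrho_\tau(s,x')\,V((1-\tau/T)t+s,\,x+x')\,ds\,dx'.$$

Since $V$, $f$ and $l$ are Lipschitz, $|V_\tau-V|\le C\tau$ and $AV_\tau+l\ge-C\tau$. For $\tau:=c\varepsilon$, the function $\psi:=V_\tau-3\varepsilon+\varepsilon t/(2T)$ has tame $C^2$ norm and satisfies

$$(6.11)\qquad V-4\varepsilon\le\psi\le V-2\varepsilon,\qquad A\psi+l\ge\varepsilon/(4T).$$

*Step 2: gluing.* Fix a smooth convex function $\chi$ with $\chi(s)=0$ for $s\le-1$ and $\chi(s)=s$ for $s\ge1$. Define

$$\varphi^1:=\varphi^0+\varepsilon\chi\big((\psi-\varphi^0)/\varepsilon\big)\ \text{ if }|z|\le\rho,\qquad\varphi^1:=\psi\ \text{ if }|z|\ge\rho/2.$$

The definitions agree on the overlap, where $\psi-\varphi^0\ge\delta\rho^2/4-4\varepsilon=\varepsilon$. At $z=0$ we have $\varphi^0=V$, so $\psi-\varphi^0\le-2\varepsilon$. Hence $\varphi^1=\varphi^0$ for $|z|\le\rho_1$, where $1/\rho_1$ is tame.

For $|z|\le\rho$,

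$$A\varphi^1+l=(1-\chi')(A\varphi^0+l)+\chi'(A\psi+l),\qquad0\le\chi'\le1.$$

At time $T$, every point satisfies either $|z|\le\rho$ and $\varphi^1=\varphi^0$, or $\varphi^1\le\psi+\varepsilon\le L-\varepsilon$. Since $W$ is bounded, (6.9) and (6.11) show that $\varphi^1$ satisfies (6.10) with a smaller $\delta$.

*Step 3: polynomial approximation.* Put $\Theta^1:=(\varphi^1-\varphi^0)/|z|^4$, which vanishes for $|z|\le\rho_1$. On $[0,T]\times[-R,R]^n$, the functions $\Theta^1$, $\partial_t\Theta^1$ and $\nabla_x\Theta^1$ are continuous, bounded and Lipschitz in $x$, with tame constants.

Let $\Theta(t,\cdot)$ be the Bernstein polynomial of $\Theta^1(t,\cdot)$ on $[-R,R]^n$, of degree $D$ in each variable. The values of $\Theta$ and of its first derivatives are averages of the corresponding values for $\Theta^1$, taken at mean distance $O(D^{-1/2})$ in $x$. Thus $\|\Theta-\Theta^1\|_{C^1}\le Ck^CD^{-1/2}$. For $\varphi:=\varphi^0+|z|^4\Theta$ it follows that

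$$|\varphi-\varphi^1|+|A(\varphi-\varphi^1)|\le Ck^CD^{-1/2}|z|^2\qquad\text{on }S.$$

A tame choice of $D$ makes the right side at most $\delta|z|^2/2$. ∎

**Proof of Theorem 4.2.** By Lemma 6.3, it suffices to treat a $k$-regular $x_0$. Its optimal pair is unique by Lemma 6.4. Take $\varphi$ from Lemma 6.7; it has the form (4.1).

We return to the polynomial data. They agree with the modified data on $X$, which contains a neighborhood of the trajectory $\gamma$. Hence (6.8) and (6.10) remain valid. Put

$$q^{(i)}:=A\varphi+l-\sum_j\lambda_jG_j^{(i)}.$$

For tame $i$ this polynomial has tame degree. It also has tame norm, because $\|g_j\|\le1$ gives $\|G_j^{(i)}\|\le(1+N)^2$. Since $A(|z|^4\Theta)=O(|z|^3)$, (6.8) and (6.3) show that $q^{(i)}$ and its gradient vanish at $\bar w(t)$, where its Hessian is at least $\delta I$.

By Markov's inequality and Taylor's formula, $q^{(0)}\ge\delta|\zeta|^2$ on $W$ for $|\zeta|\le\rho$. On $W$ we have $0\le g_j\le1$, so $q^{(i)}\ge q^{(0)}$. Thus this bound holds for every $i$, with the same $\delta$ and $\rho$.

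For $|\zeta|\ge\rho$ we use the inequality $s(1-s^2)^{2i}\le i^{-1/2}$ on $[0,1]$. Together with (6.10), it gives

$$q^{(i)}\ge\delta|\zeta|^2-CN^2i^{-1/2}\ge\tfrac12\delta|\zeta|^2$$

for a suitable tame $i$. This proves (a) and (b), with $\omega(s):=(1-Ns)(1-s^2)^i$.

Finally, $L-\varphi_T$ and its gradient vanish at $y$, where its Hessian is $D^2L(y)-Q(T)\succeq\delta I$. Together with (6.10), this proves (c). ∎

## 7. Three examples

In each example, $X$ and $U$ are balls, each described by one quadratic inequality.

**EXAMPLE 7.1** (*the exceptional set can be nonempty*). Let $n=m=3$ and $T=1$, and let $U$ and $X$ be the centered balls of radii $1$ and $2$. Take

$$f=u,\qquad l=|u|^2/2,\qquad L=\mathfrak m(x)-|x|^2/2,$$

where $\mathfrak m$ is the Motzkin form, which is nonnegative but not a sum of squares. Then (H1)–(H3) hold, $0\in\Omega$, and $J^*(0)=0$.

We adapt a standard static example; see [16]. Comparing terms of lowest degree shows that $\mathfrak m(y)$ is not of the form $\sigma_0+\sigma_1(1-|y|^2)$ with sums of squares $\sigma_0,\sigma_1$. The cone of such polynomials with summands of degree at most $2r$ is closed [14, Chapter 4]. Some linear functional $\ell$ is therefore nonnegative on this cone and has $\ell(\mathfrak m)<0$. After adding evaluation at $0$ and rescaling, we may assume $\ell(1)=1$.

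Put $\xi_t(q):=\ell(q(ty,y))$ and $\bar\xi:=\ell$. These satisfy (3.1) with $x_0=0$. They also satisfy the positivity constraints, because $4-t^2|y|^2=(4-t^2)+t^2(1-|y|^2)$. Their cost is $\ell(\mathfrak m)$. Thus $\inf(P_r)<J^*(0)$ for every $r$.

**EXAMPLE 7.2** (*strong convexity cannot be weakened to convexity*). Let $n=m=1$, $T=2$, $U=[-1,1]$, $X=[-4,4]$, and

$$f=u,\qquad l=(t-1)u,\qquad L=-x^2/8.$$

We claim that $\sup(P_r^*)<J^*(x_0)$ for every $r$ and every $x_0\in(-1,1)$, although all these points lie in $\Omega$.

Since $L(y)=\min_p(py+2p^2)$,

$$J^*(x_0)=\min_p\Big\{px_0+2p^2-\int_0^2|t-1+p|\,dt\Big\}.$$

The minimizer is $p=-x_0/2$. The optimal control switches from $1$ to $-1$ at $t_*:=1-p$.

Let $\varphi$ be feasible for $(P_r^*)$, with $\varphi(0,x_0)\ge J^*(x_0)-\varepsilon$ and $0<\varepsilon<1$. Below, constants may depend on $r$. Using the optimal control from shifted states gives

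$$\Phi(t,z):=a(t)+pz-z^2/8-\varphi(t,\gamma(t)+z)\ge0\qquad(|z|\le1).$$

Integration along the optimal trajectory gives $\Phi(t,0)\le\varepsilon$.

Let $1/4\le t\le t_*$. The states $\gamma(t)+z$ with $-1/2\le z\le0$ are reachable from $x_0$, so $\Phi\le C$ there. Hence the coefficients of $\Phi(t,\cdot)$ are bounded. Nonnegativity then gives $|\Phi_z(t,0)|\le C\sqrt\varepsilon$ and $\Phi_{zz}(t,0)\ge-C\sqrt\varepsilon$.

Put $\sigma:=-\Phi_t$ and $s:=t_*-t$. The subsolution inequalities for $u=1$ and $u=-1$ read

$$\sigma\ge0,\qquad\sigma\ge2(-s-z/4-\Phi_z).$$

Thus $\sigma(t,-8s)\ge s$ for $C\sqrt\varepsilon\le s\le c$. On the other hand, a polynomial of degree at most $r$ that is nonnegative on $[-1,1]$ satisfies $\sigma(z)\le2\sigma(0)+Cz^2\int_{-1}^1\sigma$ there. Therefore

$$\frac1s\le\frac{2\sigma(t,0)}{s^2}+C\int_{-1}^1\sigma(t,z)\,dz.$$

Integrate over $C\sqrt\varepsilon\le s\le c$, using $\int\sigma(t,0)\,dt\le\varepsilon$ and $\iint\sigma\le C$. This gives $\log(1/\varepsilon)\le C$, which proves the claim.

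**EXAMPLE 7.3** (*the proviso in Theorem 5.1 cannot be dropped*). Let $T=2$, $X=U=[-1,1]$, $f=0$, $L=0$ and $l=(u-t)^2$. Then (H1)–(H3) hold and $\Omega=(-1,1)$. The optimal control $\min(t,1)$ reaches its constraint at $t=1$.

For any polynomial subsolution $\varphi$, the polynomial $-\partial_t\varphi(t,x_0)$ lies below $(t-1)_+^2$ on $[0,2]$. The $L^1$ distance between these two functions is $J^*(x_0)-\varphi(0,x_0)$. If $J_d(x_0)$ converged exponentially, Nikolskii's inequality and Bernstein's theorem would make $(t-1)_+^2$ analytic on $[0,2]$. Thus exponential convergence fails at every $x_0\in\Omega$.

## References

[1] A. A. Ahmadi and B. El Khadir, *Time-varying semidefinite programs*, Math. Oper. Res. 46 (2021), 1054–1080.

[2] L. Baldi and B. Mourrain, *On the effective Putinar's Positivstellensatz and moment approximation*, Math. Program. 200 (2023), 71–103; arXiv:2111.11258.

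[3] P. Bernard, *Smooth critical sub-solutions of the Hamilton–Jacobi equation*, Math. Res. Lett. 14 (2007), 503–511.

[4] P. Bernard and B. Buffoni, *Optimal mass transportation and Mather theory*, J. Eur. Math. Soc. 9 (2007), 85–121.

[5] E. Berthier, J. Carpentier, A. Rudi and F. Bach, *Infinite-dimensional sums-of-squares for optimal control*, arXiv:2110.07396.

[6] P. Cannarsa, H. Frankowska and T. Scarinci, *Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control*, SIAM J. Control Optim. 53 (2015), 3642–3672.

[7] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, Boston, 2004.

[8] P. Hartman, *On functions representable as a difference of convex functions*, Pacific J. Math. 9 (1959), 707–713.

[9] D. Hernández-Hernández, O. Hernández-Lerma and M. Taksar, *The linear programming approach to deterministic optimal control problems*, Appl. Math. (Warsaw) 24 (1996), 17–33.

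[10] L. Huang, *On the complexity of matrix Putinar's Positivstellensatz*, SIAM J. Optim. 35 (2025).

[11] S. Kang, X. Xu, J. Sarva, L. Liang and H. Yang, *Fast and certifiable trajectory optimization*, arXiv:2406.05846.

[12] M. Korda, D. Henrion and C. N. Jones, *Convergence rates of moment-sum-of-squares hierarchies for optimal control problems*, Systems Control Lett. 100 (2017), 1–5.

[13] J. B. Lasserre, D. Henrion, C. Prieur and E. Trélat, *Nonlinear optimal control via occupation measures and LMI-relaxations*, SIAM J. Control Optim. 47 (2008), 1643–1666.

[14] M. Marshall, *Positive Polynomials and Sums of Squares*, Amer. Math. Soc., Providence, RI, 2008.

[15] H. Maurer and S. Pickenhain, *Second-order sufficient conditions for control problems with mixed control-state constraints*, J. Optim. Theory Appl. 86 (1995), 649–667.

[16] J. Nie, *Optimality conditions and finite convergence of Lasserre's hierarchy*, Math. Program. 146 (2014), 97–121.

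[17] J. Nie, Z. Qu, X. Tang and L. Zhang, *A characterization for tightness of the sparse Moment-SOS hierarchy*, arXiv:2406.06882.

[18] G. Savaré, *On the regularity of the positive part of functions*, Nonlinear Anal. 27 (1996), 1055–1074.

[19] C. W. Scherer and C. W. J. Hol, *Matrix sum-of-squares relaxations for robust semi-definite programs*, Math. Program. 107 (2006), 189–211.

[20] C. Schlosser, M. Tacchi and A. Lazarev, *Convergence rates for the moment-SoS hierarchy*, arXiv:2402.00436.

[21] L. Veselý and L. Zajíček, *Delta-convex mappings between Banach spaces and applications*, Dissertationes Math. 289 (1989).

[22] R. Vinter, *Convex duality and nonlinear optimal control*, SIAM J. Control Optim. 31 (1993), 518–538.
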